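# Posterior Sampling for Offline Reinforcement Learning Is Minimax Optimal in the Dimension of the Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in low-rank Markov decision processes (MDPs) with $d$-dimensional features, horizon $H$ and $K$ episodes. Pessimistic posterior sampling via Langevin Monte Carlo (LMC) is known to compete with any policy $\pi$ at the worst-case rate $\tilde{\mathcal O}(H^2d\sqrt{C_\pi/K})$, where $C_\pi$ is the concentrability coefficient of $\pi$. Whether posterior sampling can be optimal was left open. For independent episodes, we give a polynomial-time LMC algorithm with sub-optimality $\tilde{\mathcal O}(\sqrt{H^3d_\pi C_\pi/K})$, simultaneously for all $\pi$ and for every $K$. Here $d_\pi$ is the effective dimension of the features that $\pi$ itself visits. The ambient dimension and the number of actions enter only through logarithms, and the number of states does not enter. The algorithm knows neither $C_\pi$ nor the subspace used by $\pi$, and it needs no uniform coverage. A lower bound shows that the rate is optimal, up to logarithmic factors, at all sample sizes.

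## 1 Introduction

An offline RL agent must choose a policy using only previously logged episodes. The log may cover little of the environment, so the usual goal is to compete with every policy that it does cover. Pessimism achieves this through lower confidence bounds [JYW21], pessimistic critics [ZWB21], or posterior sampling [PPS; NTA23].

Our starting point is [PPS], which runs value iteration with the minimum of several LMC samples. Its main theorem for low-rank MDPs gives $\tilde{\mathcal O}(H^2d\sqrt{C_\pi/K})$ in the worst case and $\tilde{\mathcal O}(H^2\sqrt{dC_\pi/K})$ in the best case. That paper asks whether posterior sampling can reach the optimal rate. In terms of $C_\pi$, the actor-critic method of [ZWB21] attains the second rate in general, as does the posterior sampling critic of [NTA23], which uses a sampling oracle. Variance-weighted regression [YDWW22; XZS+22] improves the horizon dependence. However, the bound of [XZS+22] assumes that the behavior covariance has smallest eigenvalue $\kappa>0$ and that $K\gtrsim d^2H^6/\kappa$. For general function classes and independent transitions, the corresponding horizon improvement is impossible [XX26].

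All of these upper bounds pay at least $\sqrt d$, however simple the comparator is. The tabular case suggests that this is unnecessary. There $d=|\mathcal S||\mathcal A|$, but the optimal rate against a deterministic optimal policy is $\sqrt{H^3|\mathcal S|C_\pi/K}$ [XJW+21; LSC+22]. For one-step linear problems, [LMS22] recover the tabular rate with $\ell_\infty$ confidence sets. With several steps, the obstacle is that the regression target depends on the episodes used to fit it. A covering argument handles this dependence at a cost of $\sqrt d$, and giving each step its own episodes costs $\sqrt H$. We avoid both costs.

**Summary of Contributions and Results.**

- We propose ML-PPS (multilevel pessimistic posterior sampling). It uses LMC at a constant temperature, inverts no matrix, and returns a deterministic policy.
- We prove the bound $\tilde{\mathcal O}(\sqrt{H^3d_\pi C_\pi/K})$, with no lower-order term and no burn-in (Theorem 1). Up to a logarithm, $d_\pi$ is at most the rank of the comparator's features. For independent episodes, this improves the worst-case bound of [PPS] by a factor of $d\sqrt{H/d_\pi}$ and the rate $H^2\sqrt{dC_\pi/K}$ by $\sqrt{Hd/d_\pi}$, up to logarithms.
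- We give a matching lower bound for every sample size (Theorem 2).
- The proof rests on two inequalities. The first bounds the errors of all our variance-weighted regressions through one system of Lewis weights (Lemma B.3). The second is a total-variance inequality for an entire monotone sequence of value functions (Lemma B.6).

## 2 Preliminaries

### 2.1 Episodic Markov decision processes

An MDP has a finite but arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transition kernels $P_h$ and a fixed initial distribution. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Observed rewards lie in $[0,1]$ and have conditional means $r_h(x)$.

For $v:\mathcal S\to\mathbb R$, let $\mathbb P_hv(x)$ and $\sigma_h[v](x)$ be the mean and standard deviation of $v(s')$ under $s'\sim P_h(\cdot|x)$. Put $\mathbb B_hv=r_h+\mathbb P_hv$. A Markov policy $\pi$, possibly stochastic, has value functions $V_h^\pi$ and state-action occupancies $p_h^\pi$. The expectation $\mathbb E_\pi$ is over a new trajectory of $\pi$, with learned functions held fixed. We measure performance by
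$$\mathrm{SubOpt}_\pi(\tilde\pi)=\mathbb E\big[V_1^\pi(s_1)-V_1^{\tilde\pi}(s_1)\big].$$

**Data collection.** The data are $K\ge2$ independent episodes of an unknown behavior policy $\mu$. This is more restrictive than [PPS], whose setting allows adaptive collection.

**Additional notation.** We write $\|z\|_\Lambda=\sqrt{z^\top\Lambda z}$ and $a^+=\max\{a,0\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms of $d,|\mathcal A|,H,K$ and $1/\delta$.

### 2.2 Low-rank MDPs

**Definition 1** (Low-rank MDP [JYWJ20]). *There are known features $\phi_h:\mathcal X\to\mathbb R^d$ and unknown $\theta_h^r\in\mathbb R^d$ and $\rho_h:\mathcal S\to\mathbb R^d$ such that*
$$r_h(x)=\phi_h(x)^\top\theta_h^r,\qquad P_h(s'|x)=\phi_h(x)^\top\rho_h(s').$$
*Moreover $\|\phi_h(x)\|_2\le1$, $\|\theta^r_h\|_2\le\sqrt d$, and $\|\sum_s\rho_h(s)v(s)\|_2\le\sqrt d\|v\|_\infty$ for all $v$.*

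## 3 Multilevel Posterior Sampling for Offline Reinforcement Learning

ML-PPS performs $T\asymp H$ sweeps, each of which updates all $H$ steps in parallel. The result is a nondecreasing sequence $0=V_h^0\le V_h^1\le\dots\le V_h^T$. Every regression uses episodes that are independent of its target, and yet each episode serves all $H$ steps.

Re-estimating $\mathbb P_hV^t_{h+1}$ in every sweep would leave only $K/T$ episodes per estimate. We instead decompose $V^t$ across time scales. Put $V_h^t=0$ for $t\le0$, and define
$$W_h^{j,k}=2^{-j}\sum_{t=(k-1)2^j+1}^{k2^j}V_h^t,\qquad A_h^{j,k}=W_h^{j,k}-W_h^{j+1,\lfloor k/2\rfloor}.$$
Monotonicity gives $0\le A_h^{j,k}\le H$. If $T=2^J$ and $0\le t<T$, telescoping gives
$$V_h^t=\sum_{j=0}^{J-1}A_h^{j,\lfloor t/2^j\rfloor}.\tag{1}$$
The term at level $j$ changes once every $2^j$ sweeps, so it can receive $2^j$ times as much data.

For a sufficiently large absolute constant $c_0$, set
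$$J=\lceil\log_2(2H)\rceil,\quad T=2^J,\quad N=\lceil\log_2K\rceil,$$
$$M=10\Big\lceil c_0\Big(\min\{\ln|\mathcal A|,d\}+\ln\frac{dHK}\delta\Big)\Big\rceil,\qquad n_j=2^j\Big\lfloor\frac K{2JTNM}\Big\rfloor .$$
If $n_0=0$, the algorithm returns an arbitrary deterministic policy. A batch of episodes is *fresh* if none of its episodes has been used before.

---

**Algorithm 1** ML-PPS

1. Take $M$ fresh batches of size $n_J$. For each $h$, let $\underline r_h$ be the lower output of Bracket, with the observed reward as response and $u\equiv1$.
2. Set $Q_h^0=V_h^0=\hat A_h^{j,0}=0$ and $V_{H+1}^t=0$.
3. For $t=0,\dots,T-1$:
   - For each $0\le j<J$ such that $t=k2^j$ with $k\ge1$, compute $\hat A_h^{j,k}=\mathrm{Lower}(h,A_{h+1}^{j,k},n_j)$. These $H$ computations run in parallel and share their batches.
   - For all $h$, set $\hat Q_h^{t+1}=\underline r_h+\sum_{j<J}\hat A_h^{j,\lfloor t/2^j\rfloor}$ and
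   $$Q_h^{t+1}=\max\big\{Q_h^t,\min\{\hat Q_h^{t+1},H-h+1\}\big\},\qquad V_h^{t+1}=\max_aQ_h^{t+1}(\cdot,a).$$
4. Return a deterministic policy $\tilde\pi$ that is greedy for $(Q_h^T)_{h\le H}$.

---

Each level uses at most $TNMn_0$ episodes and the rewards use $TMn_0$, so at most $K$ episodes are used.

Monotone variance-reduced value iteration goes back to [SWW+18], and [XJW+21] use a two-level decomposition offline. A dyadic decomposition of the iterates appears in [OMF26] for tabular model-free learning. Our version uses block averages, so that only time-averaged errors need to be controlled.

### 3.1 LMC for low-rank MDPs

The basic routine brackets a regression function between two quantiles of approximate posterior samples. Each sample uses its own batch. Quantiles of ensembles are used for tabular exploration in [CR26].

---

**Algorithm 2** Bracket

**Input:** a step $h$, a response $y\in[0,1]$, a variance proxy $u:\mathcal X\to[1/K,1]$, and $M$ batches of equal size.

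1. For batch $m$, with step-$h$ pairs $x_k$ and responses $y_k$, define
$$\mathcal L(\theta)=\sum_k\frac{(\phi_h(x_k)^\top\theta-y_k)^2}{2u(x_k)}+\frac{\|\theta\|_2^2}{2d}.$$
2. Starting at $0$, run $L=\lceil2dK^2\ln K\rceil$ steps of $\theta\leftarrow\theta-\eta\nabla\mathcal L(\theta)+\sqrt{2\eta\tau}\,\xi$. Here $\eta=1/(2K^2)$, $\tau=288$, and the $\xi\sim\mathcal N(0,I)$ are independent. Call the result $\theta^m$.
3. Return $\underline f(x)$ and $\overline f(x)$, the $(M/10)$-th smallest and $(M/10)$-th largest of the numbers $\phi_h(x)^\top\theta^m$, clipped to $[0,1]$.

---

### 3.2 LMC with learned variances

The next routine slices a target by magnitude and refines a variance proxy for each slice. Variance weighting in RL follows [ZGS21], and weights that also reflect estimation uncertainty appear in [ZG22].

---

**Algorithm 3** $\mathrm{Lower}(h,A,n)$, for $A:\mathcal S\to[0,H]$

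1. Write $A$ as the sum of $J+1$ slices. The first is $\min\{A,1\}$, of width $1$. The others are $\min\{(A-R)^+,R\}$, of width $R$, for $R=1,2,4,\dots,T/2$. For each slice, let $v$ be the slice divided by its width, and set $u_0\equiv1$.
2. For $i=0,\dots,N-1$, take $M$ fresh batches of size $n$, shared by all slices. For each slice, run Bracket with proxy $u_i$ on the responses $v(s_{h+1})$ and $v(s_{h+1})^2/2$. Call the outputs $(\underline f_i,\overline f_i)$ and $(\underline g_i,\overline g_i)$, and set
$$u_{i+1}=\max\{1/K,\ 2\overline g_i-\underline f_i^2\}.$$
3. Return the sum over slices of $\text{width}\times\underline f_{N-1}$.

---

Evaluating $Q_h^t(x)$ requires only the stored samples from step $h$. The running time is therefore polynomial in $d,H,K$ and $|\mathcal A|$, and independent of $|\mathcal S|$.

## 4 Theoretical Analysis of ML-PPS

**Definition 2** (Single-policy concentrability). $C_\pi=\max_{h,x}p_h^\pi(x)/p_h^\mu(x)$, *with $0/0=0$.*

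**Definition 3** (Comparator dimension). *With $\Sigma_h^\pi=\mathbb E_\pi[\phi_h(x_h)\phi_h(x_h)^\top]$, let*
$$d_{\pi,h}=1+\ln\det(I+dK^2\Sigma_h^\pi),\qquad d_\pi=\frac1H\sum_{h=1}^Hd_{\pi,h}.$$

In particular, $d_\pi\le1+\max_h\operatorname{rank}(\Sigma_h^\pi)\ln(1+dK^2)$.

### 4.1 Guarantees of ML-PPS

**Theorem 1.** *Fix $\delta\in(0,1)$ and a low-rank MDP. With probability at least $1-\delta$, the output of ML-PPS satisfies, for all policies $\pi$ simultaneously,*
$$\mathrm{SubOpt}_\pi(\tilde\pi)\lesssim\iota\sqrt{\frac{H^3d_\pi C_\pi}K},$$
*where*
$$\iota=\ln^4(2H)\,\ln(2d)\sqrt{\ln K\,\Big(\min\{\ln|\mathcal A|,d\}+\ln\frac{dHK}\delta\Big)}.$$

**Interpretation.** Concentrability measures coverage only along the comparator's trajectories. Theorem 1 shows that dimension can be measured in the same way. The behavior policy and the competing policies may use all $d$ directions. For example, suppose that $\phi_h(s,a)=e_a\otimes\psi_h(s)$ with $\psi_h(s)\in\mathbb R^{d_0}$, so that $d=|\mathcal A|d_0$. A comparator that uses $k$ distinct actions then has $d_\pi=\tilde{\mathcal O}(kd_0)$.

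**Comparison with earlier bounds.** The table expresses each guarantee in terms of $C_\pi$ and omits logarithms. The results of [ZWB21; NTA23] also apply under weaker notions of coverage and to adaptive data.

| Method | Sub-optimality | Remarks |
|---|---|---|
| [PPS], worst case | $H^2d\sqrt{C_\pi/K}$ | LMC |
| [ZWB21; NTA23] | $H^2\sqrt{dC_\pi/K}$ | actor-critic |
| [XZS+22], worst case | $H^{3/2}d\sqrt{C_{\pi^*}/K}$ | uniform coverage and burn-in |
| Theorem 1 | $H^{3/2}\sqrt{d_\pi C_\pi/K}$ | LMC, all $K$ |

**Tabular MDPs.** With one-hot features, a deterministic comparator has $d_\pi=\tilde{\mathcal O}(|\mathcal S|)$. Theorem 1 thus recovers the rate $\tilde{\mathcal O}(\sqrt{H^3|\mathcal S|C_\pi/K})$ without burn-in. This rate was obtained in [LSC+22] by a subsampling method based on state counts.

### 4.2 A matching lower bound

**Theorem 2.** *Let $H\ge6$, $q\ge3$, $d\ge2q+2$, $C\ge2$ and $K\ge1$. For every algorithm there are a $d$-dimensional low-rank MDP with two actions, a behavior policy, and an optimal policy $\pi^*$ such that $C_{\pi^*}\le C$, $\max_h\operatorname{rank}(\Sigma_h^{\pi^*})\le q$, and the output $\hat\pi$ satisfies*
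$$\mathbb E\,\mathrm{SubOpt}_{\pi^*}(\hat\pi)\gtrsim\min\big\{H,\sqrt{H^3qC/K}\big\}.$$

The construction is a variant of standard tabular ones [DMKV21; XJW+21]. We include it to verify optimality in exactly our setting.

## 5 Conclusion and Discussion

**Conclusion.** For independent episodes, posterior sampling via LMC is minimax optimal in low-rank MDPs up to logarithmic factors. This answers the question of [PPS] in that setting. The sample complexity is governed by the dimension of the comparator, which can be much smaller than that of the model.

**Limitations.** We do not treat adaptively collected data or the neural setting of [PPS]. The factor $\sqrt{\min\{\ln|\mathcal A|,d\}}$ matters for exponentially large action sets. In that case the bound still improves the worst case of [PPS] by $\sqrt H$, but we do not claim that it is optimal. We have not optimized the constants, the logarithms or the running time.

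# Appendices

## Appendix A: Preliminaries and Supporting Lemmas

**Lemma A.1** (Matrix Chernoff bound [Tro12, Theorem 1.1]). *Let $Y_k$ be independent $d\times d$ random matrices with $0\preceq Y_k\preceq\epsilon I$ and $\sum_k\mathbb EY_k=I$. Then $\sum_kY_k\succeq I/2$ with probability at least $1-de^{-1/(8\epsilon)}$.*

**Lemma A.2** (Uniform convergence for half-spaces; see [Tal94]). *There is an absolute constant $c'$ with the following property. Given at least $c'(d+\ln(1/\delta'))$ i.i.d. points in $\mathbb R^d$, with probability at least $1-\delta'$ the empirical frequency of every open or closed half-space is within $0.04$ of its probability.*

The next fact is a standard use of barycentric spanners [AK08]. It replaces a union bound over states.

**Lemma A.3.** *For each $h$ there is a measure $\bar p_h$ on $\mathcal X$, of total mass at most $d|\mathcal A|$, such that $p_h^\pi\le\bar p_h$ for every policy $\pi$.*

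*Proof.* For $h=1$, let $\bar p_1(s,a)$ be the initial probability of $s$. For $h>1$, choose pairs $x_1,\dots,x_l$, with $l\le d$, whose features form a basis of maximum volume for the span of $\phi_{h-1}(\mathcal X)$. By Cramer's rule, every $\phi_{h-1}(x)$ is a combination of these features with coefficients in $[-1,1]$. Hence $P_{h-1}(s|x)\le\sum_iP_{h-1}(s|x_i)$ for all $x$ and $s$. Take the right side as $\bar p_h(s,a)$. ∎

## Appendix B: Proof of Theorem 1

If $n_0=0$, then $K<2JTNM$ and the theorem follows from $\mathrm{SubOpt}_\pi\le H$. Assume from now on that $n_0\ge1$. Each step $h$ then has at most $1+4T(J+1)N\le K$ calls to Bracket.

### B.1 Approximate posterior sampling and pessimism

Consider a call to Bracket at step $h$, with batch size $n$ and proxy $u$. Its regression function $f(x)=\mathbb E[y|x]$ equals $\phi_h(x)^\top\theta^*$ for some $\|\theta^*\|_2\le\sqrt d$. A batch has precision matrix
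$$\Lambda=\frac Id+\sum_{k=1}^n\frac{\phi_h(x_k)\phi_h(x_k)^\top}{u(x_k)}.$$
Let $\beta_u(x)$ be the smallest $b$ such that $\Pr(\|\phi_h(x)\|_{\Lambda^{-1}}\le b)\ge0.99$, where the probability is over a new batch with $u$ fixed. We say that the call *succeeds at $x$* if
$$f(x)-84\beta_u(x)\le\underline f(x)\le f(x)\le\overline f(x)\le f(x)+84\beta_u(x).\tag{2}$$

**Lemma B.1.** *Suppose that the response and the proxy are fixed before the batches are drawn, and that $u(x)\ge\operatorname{Var}(y|x)$ outside a set of $p_h^\mu$-mass at most $1/(200K)$. With probability at least $1-\delta/(HK)$, the call succeeds outside a set of $\bar p_h$-mass at most $1/(200K^2)$.*

*Proof.* Fix $x$ with $\phi=\phi_h(x)\ne0$, since (2) is trivial otherwise. For one batch, let $\hat\theta$ minimize $\mathcal L$, and put $b=\|\phi\|_{\Lambda^{-1}}$ and $G=I-\eta\Lambda$. Since $I/d\preceq\Lambda\preceq2K^2I$, we have $0\preceq G\preceq I$ and $\|G^L\|_2\le1/K$.

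Unrolling the iteration, as in [PPS], shows that given the batch the sample $\theta$ has law
$$\mathcal N\big((I-G^L)\hat\theta,\ 2\tau(I-G^{2L})(I+G)^{-1}\Lambda^{-1}\big).$$
The covariance lies between $\frac\tau2\Lambda^{-1}$ and $2\tau\Lambda^{-1}$. Thus $\phi^\top\theta$ has conditional standard deviation in $[12b,24b]$. Its conditional mean, minus $f(x)$, equals
$$-\phi^\top G^L\hat\theta-\frac1d\phi^\top\Lambda^{-1}\theta^*+\sum_k\frac{\phi^\top\Lambda^{-1}\phi_h(x_k)}{u(x_k)}\big(y_k-f(x_k)\big).$$

The first term is at most $b$ in absolute value, because $G$ commutes with $\Lambda$ and $\|\hat\theta\|_\Lambda^2\le2\mathcal L(0)\le K^2$. So is the second, because $\|\theta^*\|_{\Lambda^{-1}}\le d$.

With probability at least $0.995$, the proxy bounds the variance at every $x_k$. Given such pairs, the third term is centered with variance at most $b^2$. By Chebyshev's inequality it exceeds $10b$ in absolute value with probability at most $0.01$. So the conditional mean is within $12b$ of $f(x)$ with probability at least $0.985$.

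A standard normal $Z$ satisfies $\Pr(Z\ge1)>0.158$ and $\Pr(|Z|>3)<0.003$. It follows that:

- each of the events $\phi^\top\theta\le f(x)$ and $\phi^\top\theta\ge f(x)$ has probability greater than $0.15$;
- each of the events $\pm(\phi^\top\theta-f(x))>84\beta_u(x)$ has probability at most $0.015+0.003+0.01<0.05$.

The $M$ samples are i.i.d. Condition (2) holds if the first two events have frequency at least $0.1$ and the last two have frequency less than $0.1$. Clipping preserves (2), since $f(x)\in[0,1]$.

If $d\le\ln|\mathcal A|$, all four events are half-spaces in $\theta$, so Lemma A.2 gives success at every $x$ with the required probability. Otherwise, Hoeffding's inequality bounds the failure probability at each $x$ by $4e^{-M/200}$. By Lemma A.3 and Markov's inequality, the failure set has mass greater than $1/(200K^2)$ with probability at most $800d|\mathcal A|K^2e^{-M/200}\le\delta/(HK)$. ∎

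Let $\mathcal B_h$ be the set of pairs at which some call at step $h$ fails.

**Lemma B.2.** *With probability at least $1-\delta$, we have $\bar p_h(\mathcal B_h)\le1/(200K)$ for all $h$.*

*Proof.* Group the calls that share the same $M$ batches into a round. The responses and proxies of a round are determined by earlier rounds, so they are independent of its batches.

Suppose that every call in earlier rounds has a failure set of mass at most $1/(200K^2)$. At each step, the union of these sets has mass at most $1/(200K)$. Outside this union, (2) gives
$$u_{i+1}\ge\mathbb P_h(v^2)-(\mathbb P_hv)^2=\sigma_h[v]^2.$$
Also $\sigma_h[v^2/2]\le\sigma_h[v]$, since $z\mapsto z^2/2$ is $1$-Lipschitz on $[0,1]$. The proxy $1$ is always valid. Hence Lemma B.1 applies conditionally to every call of the current round. A union bound over the at most $HK$ calls, applied to the first round with a violation, completes the proof. ∎

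This event does not involve a comparator. The rest of the proof is deterministic on it, and therefore holds for all $\pi$ at once.

### B.2 Regression errors under the comparator

Fix $\pi$ with $C_\pi<\infty$, a step $h$ and a batch size $n\le K$. Drop the index $h$ from $\phi_h$, and set
$$\nu=\frac n{C_\pi}p_h^\pi,\qquad c=500,\qquad\epsilon=\frac1{200\ln(200d)}.$$
Then $\nu\le np_h^\mu$, $\nu(\mathcal X)\le K$ and $\sqrt2c\epsilon\le1$. For a set $\mathcal Z\subseteq\operatorname{supp}\nu$ and a positive function $u$ on $\mathcal Z$, define
$$\Lambda_u=\frac Id+\sum_{x\in\mathcal Z}\nu(x)\frac{\phi(x)\phi(x)^\top}{u(x)},\qquad\Psi(u)(x)=\|\phi(x)\|_{\Lambda_u^{-1}},\qquad\Gamma(u)=\max\{1/K,c\Psi(u)\}.$$
Both $\Psi$ and $\Gamma$ are continuous and nondecreasing in $u$.

In the next lemma, $\mathcal Z$ comes from outlier removal in the spirit of [DV04], and $w$ is a regularized form of the $\ell_1$ Lewis weights [CP15]. Neither is computed by the algorithm. The important point is that $w$ does not depend on the regression target.

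**Lemma B.3.** *There are a set $\mathcal Z$ and a function $w:\mathcal X\to[1/K,1]$, equal to $1$ outside $\mathcal Z$, such that:*

1. *$\Psi(1)\le\epsilon$ and $w=\Gamma(w)$ on $\mathcal Z$;*
2. *$\mathbb E_\pi w\lesssim\ln^2(2d)\,C_\pi d_{\pi,h}/n$;*
3. *$\mathbb E_\pi[\mathbb 1_{\mathcal Z}\,c\Psi(u)]\le\mathbb E_\pi[\mathbb 1_{\mathcal Z}\sqrt{uw}]$ for every $u\ge w$.*

*Proof.* **Parts 1 and 2.** Over functions $\alpha:\operatorname{supp}\nu\to[0,1]$, minimize
$$\ln\det\Big(I+d\sum_x\alpha(x)\nu(x)\phi(x)\phi(x)^\top\Big)+\epsilon^2\sum_x\nu(x)(1-\alpha(x)).$$
The objective is concave, so some indicator $\mathbb 1_{\mathcal Z}$ is a minimizer. At $x\in\mathcal Z$, the partial derivative $\nu(x)(\Psi(1)(x)^2-\epsilon^2)$ must be nonpositive. This gives $\Psi(1)\le\epsilon$ on $\mathcal Z$. Comparing with $\alpha\equiv1$ gives $\nu(\mathcal X\setminus\mathcal Z)\le d_{\pi,h}/\epsilon^2$.

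Since $\Gamma(1)\le1$, the iterates of $\Gamma$ starting from $1$ decrease to a fixed point $w\in[1/K,1]$. It satisfies $w\le1/K+c^2\Psi(w)^2/w$. Therefore
$$\sum_{\mathcal Z}\nu w\le1+c^2\operatorname{tr}\big(I-(d\Lambda_w)^{-1}\big)\le1+c^2\ln\det(d\Lambda_w)\le c^2d_{\pi,h}.$$
Here we used $1-1/z\le\ln z$ and $d\Lambda_w\preceq I+dK^2\Sigma_h^\pi$. Adding the mass outside $\mathcal Z$ and multiplying by $C_\pi/n$ proves part 2.

**Part 3.** On $\mathcal Z$, put $\chi=\sqrt{u/w}\ge1$ and $g_u=c^2\Psi(u)^2/u$. The fixed-point equation gives $g_w\le w$.

For $z\ge0$, let $E=\{\chi>z\}$ and $a=\max\{z,1\}^2$. Write $\Lambda_u=X_u+Y_u$, where $X_u$ contains the terms with $x\in E$, and $Y_u$ contains the other terms and $I/d$. We have $u\ge aw$ on $E$, $u\le aw$ on $\mathcal Z\setminus E$, and $a\ge1$. Hence
$$aX_u\preceq X_w,\qquad aY_u\succeq Y_w.$$
The quantity $\operatorname{tr}(X(X+Y)^{-1})=d-\operatorname{tr}(Y(X+Y)^{-1})$ is nondecreasing in $X$, nonincreasing in $Y$, and unchanged when both are multiplied by $a$. Consequently
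$$\sum_E\nu g_u=c^2\operatorname{tr}(X_u\Lambda_u^{-1})\le c^2\operatorname{tr}(X_w\Lambda_w^{-1})=\sum_E\nu g_w\le\sum_E\nu w.$$
Integrating over $z$ gives $\sum_{\mathcal Z}\nu\chi g_u\le\sum_{\mathcal Z}\nu\chi w$. Finally, $c\Psi(u)=\chi\sqrt{wg_u}\le\chi(w+g_u)/2$ and $\chi w=\sqrt{uw}$. Summing against $\nu$ proves part 3. ∎

**Lemma B.4.** *Let $u$ be a proxy and $\bar u$ a positive function on $\mathcal Z$. If $u\le\bar u$ on $\mathcal Z\setminus\mathcal B_h$ and $\Psi(\bar u)^2\le\epsilon\bar u$ on $\mathcal Z$, then $\beta_u\le\sqrt2\Psi(\bar u)$ on $\mathcal Z$.*

*Proof.* A new batch avoids $\mathcal B_h$ with probability at least $0.995$. Since $\nu\le np_h^\mu$, its precision matrix then satisfies
$$\Lambda\succeq\frac Id+\sum_{k:\,x_k\in\mathcal Z}\frac{\nu(x_k)}{np_h^\mu(x_k)}\frac{\phi(x_k)\phi(x_k)^\top}{\bar u(x_k)}.$$
The right side has unconditional mean $\Lambda_{\bar u}$. After conjugation by $\Lambda_{\bar u}^{-1/2}$, each random summand has norm at most $\epsilon$. The deterministic term can be split into equally small pieces. By Lemma A.1, the right side dominates $\Lambda_{\bar u}/2$ with probability at least $0.995$. Thus $\Lambda\succeq\Lambda_{\bar u}/2$ with probability at least $0.99$. ∎

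**Lemma B.5.** *Every output $\hat A=\mathrm{Lower}(h,A,n)$ computed by the algorithm satisfies $\hat A\le\mathbb P_hA$ outside $\mathcal B_h$, and*
$$\mathbb E_\pi\big[\mathbb 1_{\mathcal B_h^c}(\mathbb P_hA-\hat A)\big]\le\mathbb E_\pi\big[6J\sigma_h[A]\sqrt w+(1+4\mathbb P_hA)w\big]+\frac{3T}K.$$
*Similarly, $\underline r_h\le r_h$ outside $\mathcal B_h$, and $\mathbb E_\pi[\mathbb 1_{\mathcal B_h^c}(r_h-\underline r_h)]\le\mathbb E_\pi\sqrt w$, where $w$ corresponds to $n=n_J$.*

*Proof.* Both pessimism claims follow from (2).

**Rewards.** On $\mathcal Z\setminus\mathcal B_h$, the error is at most $c\Psi(1)$, by (2) and Lemma B.4. Outside $\mathcal Z$ it is at most $1=\sqrt w$. Now apply part 3 of Lemma B.3 with $u\equiv1$.

**One slice.** Let $v$ be a normalized slice and $\sigma=\sigma_h[v]$. On $\mathcal Z$, define
$$b_0=1,\qquad\bar u_i=\sigma^2+b_i,\qquad b_{i+1}=\Gamma(\bar u_i).$$
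Since $\Psi(2)\le\sqrt2\epsilon$, we have $b_1\le b_0$. Monotonicity then gives $w\le b_{i+1}\le b_i$ for all $i$. Moreover, $\Psi(\bar u_i)\le\sqrt2\epsilon$ and $\Psi(\bar u_i)\le b_{i+1}/c\le\bar u_i/c$, so $\Psi(\bar u_i)^2\le\epsilon\bar u_i$.

We claim that $u_i\le\bar u_i$ on $\mathcal Z\setminus\mathcal B_h$. This is clear for $i=0$. If it holds for $i$, then (2), Lemma B.4 and $336\sqrt2\le c$ give
$$u_{i+1}\le\max\{1/K,\ \sigma^2+336\beta_{u_i}\}\le\sigma^2+\Gamma(\bar u_i)=\bar u_{i+1}.$$
The same facts show that $\mathbb P_hv-\underline f_{N-1}\le b_N$ on $\mathcal Z\setminus\mathcal B_h$.

Let $\Delta_i=\mathbb E_\pi[\mathbb 1_{\mathcal Z}(b_i-w)]$. We have $\sqrt{\bar u_iw}\le\sigma\sqrt w+(b_i+w)/2$, so part 3 of Lemma B.3 gives
$$\Delta_{i+1}\le\tfrac12\Delta_i+\mathbb E_\pi[\sigma\sqrt w]+1/K.$$
Hence $\Delta_N\le2\mathbb E_\pi[\sigma\sqrt w]+3/K$.

The error is also at most $\mathbb P_hv$, because $\underline f_{N-1}\ge0$. On $\mathcal Z$ we have $\min\{b_N,\mathbb P_hv\}\le(b_N-w)+\min\{w,\mathbb P_hv\}$, and outside $\mathcal Z$ we have $w=1$. Therefore
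$$\mathbb E_\pi\big[\mathbb 1_{\mathcal B_h^c}(\mathbb P_hv-\underline f_{N-1})\big]\le\mathbb E_\pi\big[2\sigma\sqrt w+\min\{w,\mathbb P_hv\}\big]+3/K.\tag{3}$$

**Summing the slices.** Multiply (3) by the width of the slice and sum. The widths add up to $T$. Each slice is a $1$-Lipschitz function of $A$, so its standard deviation is at most $\sigma_h[A]$.

It remains to bound the minimum terms. The first slice contributes at most $w$. The other slices with $R<2\mathbb P_hA$ contribute at most $4w\mathbb P_hA$ in total. If $R\ge2\mathbb P_hA$, Chebyshev's inequality bounds the mean of the slice by $R\Pr(A>R\,|\,x)\le4\sigma_h[A]^2/R$. Its contribution is therefore at most
$$\min\{Rw,\ 4\sigma_h[A]^2/R\}\le2\sigma_h[A]\sqrt w.$$
The total coefficient of $\sigma_h[A]\sqrt w$ is at most $2(J+1)+2J\le6J$. ∎

### B.3 Total variance of a monotone sequence

Lemma B.5 leads to sums of standard deviations of increments of $(V_h^t)_t$. We control these sums by the Jensen gap of one convex potential.

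Let $\mathcal K$ be the convex set of nondecreasing sequences $F=(F_1,\dots,F_T)\in[0,H]^T$. Extend each sequence by $F_t=0$ for $t\le0$ and $F_t=H$ for $t>T$. Define the block averages $W^{j,k}(F)$ as in Section 3, and put $D^{j,k}=W^{j,k}-W^{j,k-1}\ge0$. At level $j$, sums over $k$ run from $1$ to $T/2^j+1$.

**Lemma B.6.** *There is a convex function $\Phi:\mathcal K\to\mathbb R$, which is $6J^2$-Lipschitz in $\ell_1$, such that for every random $F\in\mathcal K$ and every $0\le j<J$,*
$$\Big(\sum_k\sqrt{\operatorname{Var}D^{j,k}(F)}\Big)^2\le625\,JT2^{-j}\big(\mathbb E\Phi(F)-\Phi(\mathbb EF)\big).$$

*Proof.* **The potential.** For $0\le i\le J$, put $X^{i,k}=D^{i,k}+2^i$. These are affine functions of $F$, with
$$1\le X^{i,k}\le2T,\qquad\sum_kX^{i,k}=H+T+2^i\le3T.$$
Define
$$\Phi=\sum_{i=0}^{J-1}2^i\sum_kX^{i,k}\ln X^{i,k}.$$
This function is convex. The derivative of $z\ln z$ lies in $[1,3J]$ on $[1,2T]$. Also $\sum_k|X^{i,k}(F)-X^{i,k}(F')|\le2^{1-i}\|F-F'\|_1$. These two facts give the Lipschitz bound.

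For a positive random variable $X$ with mean $m$, let $\operatorname{Ent}X=\mathbb E[X\ln X]-m\ln m$. Taylor's formula gives $\operatorname{Ent}X\ge\mathbb E[(X-m)^2/(2\max\{X,m\})]$. Hence
$$\mathbb E\big[(X-m)^2\mathbb 1\{X\le4m\}\big]\le8m\operatorname{Ent}X,\qquad\mathbb E\big[X\mathbb 1\{X>2m\}\big]\le8\operatorname{Ent}X.\tag{4}$$
With $G_i=\sum_k\operatorname{Ent}X^{i,k}$, the Jensen gap of $\Phi$ equals $\sum_{i<J}2^iG_i$.

**Relating the levels.** For $j\le i\le J$ and $l=2^{i-j}$, expanding the block averages gives
$$D^{i,k'}=\sum_k\Big(1-\Big|\frac{k-1}l-(k'-1)\Big|\Big)^+D^{j,k}.$$
Assign $k$ to the index $k'$ for which $k'-1$ is nearest to $(k-1)/l$, breaking ties downward. Each $k'$ receives at most $l$ indices, and each of them has coefficient at least $1/2$ above. Thus
$$X^{i,k'}\ge\frac12\sum_{k\text{ assigned to }k'}X^{j,k}.\tag{5}$$
Write $X_k=X^{j,k}$. Let $X_k^i$ be the level-$i$ variable to which $k$ is assigned, and let $m_k^i=\mathbb EX_k^i$. Then $X_k^j=X_k$ and $\sum_km_k^i\le3T2^{i-j}$.

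**Bounding the variances.** Since $m_k^J\ge T$, there is always a first level $i\in\{j,\dots,J\}$ with $X_k\le4m_k^i$. If this level exceeds $j$, then $(X_k-m_k^j)^2\le X_k^2\le4m_k^iX_k$. In that case (5) also gives $X_k^{i-1}\ge X_k/2>2m_k^{i-1}$. Using (4) for the case $i=j$, we obtain
$$\operatorname{Var}X_k\le8m_k^j\operatorname{Ent}X_k+\sum_{i=j+1}^J4m_k^i\,\mathbb E\big[X_k\mathbb 1\{X_k^{i-1}>2m_k^{i-1}\}\big].$$
By (5) and (4), for each $i$ the expectations on the right sum over $k$ to at most $16G_{i-1}$. Take square roots term by term and apply the Cauchy–Schwarz inequality in $k$:
$$\sum_k\sqrt{\operatorname{Var}X_k}\le\sqrt{24TG_j}+\sum_{i=j}^{J-1}\sqrt{384T2^{i-j}G_i}\le25\sqrt{T2^{-j}}\sum_{i=j}^{J-1}\sqrt{2^iG_i}.$$
The Cauchy–Schwarz inequality in $i$ completes the proof. ∎

### B.4 Proof of Theorem 1

Work on the event of Lemma B.2, and fix $\pi$ with $C_\pi<\infty$. Define the Bellman errors and their time average by
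$$e_h^t=(\mathbb B_hV_{h+1}^t-Q_h^{t+1})^+\in[0,H],\qquad\mathcal E=\frac1T\sum_{t=0}^{T-1}\sum_{h=1}^H\mathbb E_\pi e_h^t(x_h).$$
For every $x=(s,a)$,
$$V_h^{t+1}(s)\ge r_h(x)+\mathbb P_hV_{h+1}^t(x)-e_h^t(x).\tag{6}$$

**Reduction to $\mathcal E$.** Outside $\mathcal B_h$, Lemma B.5 and (1) give $\hat Q_h^{t+1}\le\mathbb B_hV_{h+1}^t\le H-h+1$. So at these pairs the truncation is inactive, and monotonicity in $t$ gives $Q_h^T\le\mathbb B_hV_{h+1}^T$. Since $\tilde\pi$ is greedy and $p_h^{\tilde\pi}\le\bar p_h$,
$$\mathbb E[V_1^T(s_1)-V_1^{\tilde\pi}(s_1)]=\sum_h\mathbb E_{\tilde\pi}[Q_h^T-\mathbb B_hV_{h+1}^T]\le H\sum_h\bar p_h(\mathcal B_h)\le H^2/K.$$

For $t_0\in\{H,\dots,T\}$, apply (6) along $\pi$ with $t=t_0-h$. Using $V_1^T\ge V_1^{t_0}$, we get
$$\mathbb E[V_1^\pi(s_1)-V_1^T(s_1)]\le\sum_h\mathbb E_\pi e_h^{t_0-h}.$$
There are at least $T/2$ choices of $t_0$, and each $e_h^t$ appears for at most one of them. Averaging over $t_0$ gives
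$$\mathrm{SubOpt}_\pi(\tilde\pi)\le2\mathcal E+H^2/K.\tag{7}$$

**Bounding the variances by $\mathcal E$.** Let $F_h(s)=(V_h^t(s))_{t=1}^T\in\mathcal K$, and define
$$D_h^{j,k}(s)=D^{j,k}(F_h(s)),\qquad S_h^j=\sum_k\sigma_h[D_{h+1}^{j,k}].$$
Put $z_h^t=V_h^t(s_h)-\mathbb P_hV_{h+1}^t(x_h)$ for $1\le t\le T$. Telescoping gives $\sum_h\mathbb E_\pi z_h^t\le H$. By (6) and $r_h\ge0$,
$$(-z_h^t)^+\le e_h^{t-1}+\mathbb P_h(V_{h+1}^t-V_{h+1}^{t-1}).$$
The last term sums over $t$ to at most $H$. Since $|z|=z+2(-z)^+$,
$$\sum_h\mathbb E_\pi\|F_h(s_h)-\mathbb P_hF_{h+1}(x_h)\|_1\le TH+2T\mathcal E+2H^2.$$
Telescoping $\Phi$ along the trajectory, and using $2H\le T$, we obtain
$$\begin{aligned}
&\sum_h\mathbb E_\pi\big[\Phi(F_{h+1}(s_{h+1}))-\Phi(\mathbb P_hF_{h+1}(x_h))\big]\\
&\quad=\mathbb E_\pi\big[\Phi(0)-\Phi(F_1(s_1))\big]+\sum_h\mathbb E_\pi\big[\Phi(F_h(s_h))-\Phi(\mathbb P_hF_{h+1}(x_h))\big]\\
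&\quad\le18J^2T(H+\mathcal E).
\end{aligned}$$
Lemma B.6, applied conditionally on $x_h$, now yields
$$\sum_h\mathbb E_\pi\big[(S_h^j)^2\big]\lesssim J^3T^22^{-j}(H+\mathcal E).\tag{8}$$

**Bounding $\mathcal E$ by the variances.** Let $w_h^j$ be the function of Lemma B.3 for step $h$ and batch size $n_j$. Then
$$\sum_h\mathbb E_\pi w_h^j\lesssim2^{-j}\Omega,\qquad\text{where }\Omega=\ln^2(2d)\,\frac{HC_\pi d_\pi}{n_0}.\tag{9}$$
For $1\le k<T/2^j$, we have $A^{j,k}=\frac12D^{j,k}$ if $k$ is even, and $A^{j,k}=D^{j,k}+\frac12D^{j,k-1}$ if $k$ is odd. Each $D^{j,k}$ has total coefficient at most one. Summing over these $k$ therefore gives
$$\sum_k\sigma_h[A_{h+1}^{j,k}]\le S_h^j,\qquad\sum_k\big(1+4\mathbb P_hA_{h+1}^{j,k}\big)\le T+4H\le3T.$$

Outside $\mathcal B_h$, equation (1) gives
$$e_h^t\le(r_h-\underline r_h)+\sum_{j<J}\big(\mathbb P_hA_{h+1}^{j,\lfloor t/2^j\rfloor}-\hat A_h^{j,\lfloor t/2^j\rfloor}\big).$$
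Each estimate at level $j$ is used in $2^j$ sweeps, and the terms with $k=0$ vanish. By Lemma B.5,
$$\mathcal E\le\sum_h\mathbb E_\pi\sqrt{w_h^J}+\sum_{j<J}\frac{2^j}T\sum_h\mathbb E_\pi\Big[6JS_h^j\sqrt{w_h^j}+3Tw_h^j\Big]+\frac{3JHT+H^2}K.$$
The last term is $\lesssim\Omega$. By the Cauchy–Schwarz inequality, (8) and (9), the first term is $\lesssim\sqrt{H\Omega}$, and
$$\frac{2^j}T\sum_h\mathbb E_\pi\Big[S_h^j\sqrt{w_h^j}\Big]\lesssim J^{3/2}\sqrt{\Omega(H+\mathcal E)}.$$
Thus $\mathcal E\lesssim J^{7/2}\sqrt{\Omega(H+\mathcal E)}+J\Omega$. Solving this inequality gives
$$\mathcal E\lesssim\sqrt{J^7H\Omega}+J^7\Omega.$$

**Conclusion.** If $J^7\Omega\le H$, then (7) gives $\mathrm{SubOpt}_\pi(\tilde\pi)\lesssim\sqrt{J^7H\Omega}$. If $J^7\Omega>H$, the same bound follows from $\mathrm{SubOpt}_\pi\le H$. Finally, $1/n_0\le4JTNM/K$ and $T<4H$, so
$$\mathrm{SubOpt}_\pi(\tilde\pi)\lesssim J^4\ln(2d)\sqrt{NM}\sqrt{\frac{H^3d_\pi C_\pi}K}.\qquad∎$$

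## Appendix C: Proof of Theorem 2

**Construction.** Put
$$m=q-2,\qquad H_0=\lfloor H/3\rfloor,\qquad\Delta=\tfrac18\min\{1,\sqrt{CmH_0/K}\}.$$
The states are $\mathsf{start},1,\dots,m,\mathsf{good},\mathsf{bad}$, and the actions are $\pm1$. One-hot features, padded with zeros to dimension $d\ge2(m+3)$, satisfy Definition 1.

Every episode begins at $\mathsf{start}$. There, action $+1$ leads to a uniform state in $\{1,\dots,m\}$, and action $-1$ leads to $\mathsf{bad}$.

An instance is indexed by signs $\vartheta_{h,i}$, for $2\le h\le H_0+1$ and $1\le i\le m$. At such a pair $(h,i)$, action $a$ keeps the state at $i$ with probability $1-1/H_0$. It leads to $\mathsf{good}$ with probability $(1/2+a\vartheta_{h,i}\Delta)/H_0$, and otherwise to $\mathsf{bad}$. All other transitions leave the state unchanged. The only reward is $1$ in state $\mathsf{good}$ at steps $h\ge H_0+2$, and there are at least $H/2$ such steps.

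The optimal policy $\pi^*$ plays $\vartheta_{h,i}$ at each indexed pair and $+1$ elsewhere. It visits at most $m+2=q$ state-action pairs at each step. The behavior policy plays $+1$ with probability $2/C$ at $\mathsf{start}$, plays uniformly at the indexed pairs, and plays $+1$ elsewhere. The occupancy ratio is $C$ at the indexed pairs and at most $(1+2\Delta)C/2\le C$ elsewhere.

**Reduction to testing.** Playing $-1$ at $\mathsf{start}$ cannot help. After $+1$ is played, each indexed pair is reached with probability at least $1/(4m)$, whatever the later actions are. Hence
$$\mathrm{SubOpt}_{\pi^*}(\hat\pi)\ge\frac{H\Delta}{4mH_0}\sum_{h,i}\hat\pi_h(-\vartheta_{h,i}\,|\,i).$$

Consider two instances that differ in one sign. An episode reaches the affected pair with probability at most $2/(Cm)$. There, the two transition laws have Kullback–Leibler divergence at most $16\Delta^2/H_0$. The laws of the datasets therefore have divergence at most
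$$\frac{32K\Delta^2}{CmH_0}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The expected probability of the wrong action, averaged over the two instances, is thus at least $1/4$.

Averaging over all signs shows that some instance has expected sub-optimality at least $H\Delta/16$. Since $m\ge q/3$ and $H_0\ge H/4$, the theorem follows. ∎
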